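# Arbitrarily Degenerate Optima and Power-Law Free Energy in Underfitted Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The number of hidden states of a linear dynamical system is often chosen by comparing marginal likelihoods. Naito and Yamazaki bounded the Bayes free energy by a multiple of $\ln n$ for $n$ sequences of white noise, and proposed an extension to true systems with hidden states. This paper constructs examples that mark the limit of such an extension. In all of them the learner has fewer states than the true system, the initial state is unknown, there are at least as many outputs as true states, and the sequence length is fixed. First, in sufficiently large dimensions, every strict local minimum of an analytic function occurs as the global minimum of the Kullback–Leibler divergence, to any prescribed order and up to scaling and added squares. Second, one missing state can destroy the logarithmic form: with $q$ states in the learner and $q+1$ in the true system, the logarithm can be replaced by a negative multiple of $n^{q/(2q+1)}$. Third, when the best approximation is unique and is a smooth point of the model, the exponents of such power laws are exactly $1/3$ and the rational numbers in $[2/5,1/2)$. The true systems are stable and can be arbitrarily close to white noise.

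***key words:*** *Bayesian learning, linear dynamical systems, underfitting, free energy, universality*

## 1. Introduction

A linear dynamical system (LDS) explains a time series by a hidden state that evolves linearly. When its coefficients are known, the state is estimated by the Kalman filter [1]. When they are not, both the coefficients and the state dimension must be learned. The candidates for the dimension then include some that are too large and some that are too small.

A model that is too large is singular, because many parameters describe the true distribution. Watanabe showed that its free energy nevertheless grows logarithmically in the sample size, with a coefficient given by a pole of a zeta function [2], [3]. Naito and Yamazaki applied this theory to LDS, first in dimension one [4] and then in general dimensions [5]. Their true distribution is white noise, and they name true systems with hidden states as the next problem.

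Less is known about a model that is too small. The logarithmic form survives under a renormalizability condition [6]. The same paper gives a one-parameter example that violates the condition and has a learning curve of order $n^{-2/3}$, and it leaves the general case open. Nagayasu and Watanabe found a term of order $\sqrt n$ in the free energy when finitely many distinct distributions are optimal [7]. Flat minima are also known to slow the convergence of means on spheres [8]. For linear systems, the critical points of least-squares model reduction have been computed and counted [9], [10]. These works do not determine how degenerate the best approximation of one LDS by another can be.

This paper shows that it can be arbitrarily degenerate, even near the white noise treated in [5]. The result is a universality theorem in the spirit of Mnëv [11]. We also show that a single missing state can produce a power law, and we find all exponents that occur at smooth optima.

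Section 2 fixes the Bayesian framework. Section 3 defines the examples and states the results, which are proved in Sect. 4. Section 5 discusses their scope, and Sect. 6 concludes.

## 2. Bayesian Parameter Learning without Realizability

Let $X_1,\dots,X_n$ be independent sequences of a fixed length $T$ with true density $p^*(X)$, and let $p(X|\omega)$ be the learning model. All these densities are nondegenerate normal. Throughout, the parameter set $W$ is a closed ball of any positive radius centered at the origin, and the prior density $\varphi$ is continuous and positive on $W$. Put

$$H(\omega)=\int p^*(X)\ln\frac{p^*(X)}{p(X|\omega)}\,dX,\qquad H_0=\min_W H .$$

The free energy is

$$F(n)=-\mathbb E\ln\int_W\prod_{i=1}^n\frac{p(X_i|\omega)}{p^*(X_i)}\,\varphi(\omega)\,d\omega .$$

The Bayes generalization error $G(n)$ is the expected Kullback–Leibler divergence from $p^*$ to the posterior average of $p(\cdot|\omega)$. The errors $G_{ML}(n)$ and $G_{MAP}(n)$ are the expectations of $H$ at measurable maximum likelihood and maximum a posteriori estimators in $W$.

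If $H_0=0$, there are a rational $\lambda>0$ and an integer $m\ge1$ such that [3]

$$F(n)=\lambda\ln n-(m-1)\ln\ln n+O(1). \tag{1}$$

If $H_0>0$, the corresponding question concerns $F(n)-nH_0$. We say that a **power law with exponent** $\alpha\in(0,1/2)$ holds if, for some $c_0>0$,

$$\begin{aligned}
F(n)&=nH_0-c_0n^{\alpha}+o(n^\alpha),\\
G(n)&=H_0-\alpha c_0n^{\alpha-1}+o(n^{\alpha-1}),\\
G_{ML}(n),\ G_{MAP}(n)&=H_0+(1-2\alpha)c_0n^{\alpha-1}+o(n^{\alpha-1}).
\end{aligned}\tag{2}$$

An **optimal distribution** is a density $p(\cdot|\omega)$ with $\omega\in W$ and $H(\omega)=H_0$. We call it **smooth** if it is unique and the set $\{p(\cdot|\omega):\omega\in W\}$ is, near it, an analytic submanifold without boundary of the space of means and covariances. In that case $H$ is an analytic function on this manifold, and a degeneracy of its minimum cannot be attributed to redundant parameters.

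## 3. Analysis of the Singularities Caused by Underfitting

We first describe the learner and a family of true systems, and then state what occurs within this family.

### 3.1 Formulation of the Learner and the True Systems

As in [5], the learner has states $z_t\in\mathbf R^q$, with $q\ge1$, and outputs $x_t\in\mathbf R^p$:

$$z_{t+1}=Az_t+Dw_t,\qquad x_t=Cz_t+w'_t . \tag{3}$$

The noises are independent standard normal vectors, and $D$ is $q\times q$. The observation is $X=(x_1,\dots,x_T)$ and the parameter is $\omega=(A,C,D,z_1)$.

The true system has the form (3) with $q^*$ states. In our examples,

$$q<q^*\le p,\qquad T>q^*. \tag{4}$$

In particular, $T$ may exceed $\dim\omega$, as assumed in [5]. Let $S$ be the shift on $\mathbf R^{q^*}$, with $Se_i=e_{i+1}$ for $i<q^*$ and $Se_{q^*}=0$. For $s>0$ and a symmetric $q^*\times q^*$ matrix $B$ of norm less than one, define the true system $\mathcal S(B,s)$ by

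$$A^*=S,\qquad C^*=\begin{pmatrix}(I-B)^{1/2}\\0\end{pmatrix},\qquad D^*=s^{3/2}I,\qquad z_1^*=s^2e_1 . \tag{5}$$

This is a noisy delay line. It is stable, and its distribution tends to white noise as $s\to0$. Its first $q^*$ mean vectors are linearly independent, so no smaller system has the same distribution, and $H_0>0$.

### 3.2 The Main Results

The first result prescribes the shape of the minimum.

**Theorem 1:** Let $f$ be analytic near $0\in\mathbf R^d$, with $f(0)=0$. Let $N\ge3$ be an integer such that $f(u)$ is at least a positive multiple of $|u|^N$ near $0$. There is a number $q_0$, depending only on $d$ and $N$, with the following property.

Assume (4), $q\ge q_0$ and $q^*\ge(N+1)q$. For every sufficiently small $s>0$ there is a matrix $B$ such that the optimal distribution for $\mathcal S(B,s)$ is smooth and, in analytic coordinates $(u,v)$ centered at it,

$$H=H_0+\kappa f(u)+g(u)+|v|^2,\qquad \kappa>0,\quad g(u)=O(|u|^{N+1}). \tag{6}$$

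By the Łojasiewicz inequality [12], every analytic $f$ with a strict local minimum $f(0)=0$ satisfies the hypothesis for all large $N$.

The second result needs only one missing state.

**Theorem 2:** Let $q\ge1$ and $q^*=q+1$, and assume (4). For every sufficiently small $s>0$ there is a diagonal matrix $B$ such that the optimal distribution for $\mathcal S(B,s)$ is smooth and, in analytic coordinates with $u\in\mathbf R$,

$$H=H_0+u^{2q+2}+|v|^2 . \tag{7}$$

The power law (2) holds with $\alpha=q/(2q+1)$.

In both theorems the optimal distribution remains the unique optimum when $\omega$ ranges over the whole parameter space. The degeneracy is therefore not caused by the boundary of $W$.

The two constructions give every exponent that is possible at a smooth optimum.

**Corollary 1:** Let the true distribution be any LDS of the form (3), and suppose that the optimal distribution is smooth. Then either $F(n)=nH_0+O(\ln n)$, or (2) holds with

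$$\alpha\in\{1/3\}\cup\bigl(\mathbf Q\cap[2/5,1/2)\bigr). \tag{8}$$

Conversely, for each $\alpha$ in (8) there are $p,q,q^*$ such that, for every $T>q^*$, this exponent occurs at a smooth optimum for stable true systems arbitrarily close to white noise.

## 4. Proofs of the Results

Section 4.1 converts the flatness of a minimum into a power law and reduces the study of $H$ to that of a projection matrix. Sections 4.2–4.4 prove the three results in turn. We write $f\asymp g$ when each of $f,g$ is bounded by a constant multiple of the other. Matrix norms are Frobenius norms.

### 4.1 Basic Lemmas

We use three standard facts.

**(F1)** A bounded function on $(0,\epsilon)$ whose graph is subanalytic in $\mathbf R^2$ either vanishes near $0$ or is asymptotic to $\kappa t^r$, with $\kappa\ne0$ and $r$ rational [12], [13]. This applies to the maximum or minimum over $\omega\in W$ of an analytic function of $(t,\omega)$, possibly under an analytic constraint.

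**(F2)** If finite convex functions converge pointwise on an open convex set to a finite function, they converge locally uniformly. Where the limit is differentiable, their subgradients converge to its gradient [14, Theorems 10.8 and 24.5].

**(F3)** (Morse lemma with parameters [15].) Let $R(v,\pi)$ be analytic, with $\partial_vR=0$ and $\partial_v^2R$ positive definite at a point. Near that point,

$$R=\bar R(\pi)+|\tilde v|^2,\qquad \bar R(\pi)=R(v(\pi),\pi),\qquad \partial_\pi\bar R=(\partial_\pi R)(v(\pi),\pi).$$

Here $v(\pi)$ is the analytic local minimizer and $(\tilde v,\pi)$ are analytic coordinates. We call this operation *eliminating* $v$.

Suppose that the optimal distribution $p_0$ is unique. Put $K=H-H_0$, and let $\delta(\omega)$ be the Euclidean distance between the mean–covariance pairs of $p(\cdot|\omega)$ and $p_0$. By (F1), the minimum of $K$ on $\{\delta=t\}$ is asymptotic to $\kappa t^\gamma$ for a rational $\gamma$. We call $\gamma$ the **order** of the optimum.

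**Lemma 1:** If $\gamma=2$, then $F(n)=nH_0+O(\ln n)$. If $\gamma>2$, then (2) holds with $\alpha=(\gamma-2)/(2\gamma-2)$.

**Proof:** Let the components of $g(X)$ be an orthonormal basis, under $p^*$, of the centered polynomials of degree at most two. Then

$$\ln\frac{p(X|\omega)}{p_0(X)}=\eta(\omega)\cdot g(X)-K(\omega),$$

where $\eta$ is an invertible affine function of the natural parameters. Thus $|\eta|\asymp\delta$, $K=O(|\eta|)$ and $|\eta|^\gamma=O(K)$ on $W$. The vector $\xi_n=n^{-1/2}\sum_i g(X_i)$ converges in law to a standard normal vector, and each of its moments is bounded in $n$.

*The free energy.* Put $\beta=\gamma/(\gamma-1)$, so that $\alpha=1-\beta/2$. The convex function

$$M(\xi)=\max_W(\xi\cdot\eta-K)$$

satisfies $0\le M(\xi)=O(|\xi|^\beta)$. By (F1) and (F2), $t^{-\beta}M(t\xi)$ converges locally uniformly to a continuous function $M_0(\xi)$ as $t\downarrow0$.

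This limit is not identically zero. Choose parameters with $r_j=|\eta_j|\to0$, $\eta_j/r_j\to\xi^0$ and $K\le\kappa r_j^\gamma$. For $t_j=2\kappa r_j^{\gamma-1}$ we have

$$M(t_j\xi^0)\ge(\kappa-o(1))r_j^\gamma\asymp t_j^\beta .$$

Hence the standard normal average $c_0$ of $M_0$ is positive.

For $k_1,k_2>0$ define the convex function

$$\Phi_n(k_1,k_2)=\mathbb E\ln\int_W\exp\bigl(k_2\sqrt n\,\xi_n\cdot\eta-k_1nK\bigr)\varphi\,d\omega .$$

Then $F(n)=nH_0-\Phi_n(1,1)$. The exponent has Lipschitz constant $O(n(1+|\xi_n|))$ in $\omega$. Integration over the points of $W$ within distance $1/(n(1+|\xi_n|))$ of a maximizer therefore gives

$$\Phi_n(k_1,k_2)=k_1n\,\mathbb E M\Bigl(\frac{k_2\xi_n}{k_1\sqrt n}\Bigr)+O(\ln n).$$

This proves the assertion for $\gamma=2$. For $\gamma>2$, uniform integrability gives $n^{-\alpha}\Phi_n\to c_0k_1^{1-\beta}k_2^\beta$, which proves the first line of (2). Write $\langle\cdot\rangle$ for the posterior average. By (F2),

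$$\mathbb E\langle K\rangle\sim(\beta-1)c_0n^{\alpha-1},\qquad \partial_2\Phi_n(1,1)\sim\beta c_0n^\alpha. \tag{9}$$

*The point estimators.* Replace the logarithm of the integral in $\Phi_n(k_1,1)$ by the maximum of the exponent, adding $\ln\varphi$ inside the maximum for MAP. The resulting convex function has the same scaled limit. If $\hat\omega$ is the estimator, then $-n\mathbb EK(\hat\omega)$ is a subgradient at $k_1=1$. Since $\beta-1=1-2\alpha$, (F2) gives the last line of (2).

*The Bayes error.* We add one sample, as in the generating function method of [6]. For an independent $X$ with density $p^*$, put

$$\tilde\eta=\eta-\langle\eta\rangle,\quad \tilde K=K-\langle K\rangle,\quad \ell_1=\tilde\eta\cdot g(X),\quad \ell=\ell_1-\tilde K .$$

The definition of $G$ and the exchangeability of the $n+1$ samples give

$$G(n)-H_0=\mathbb E\langle K\rangle-\mathbb E\ln\langle e^\ell\rangle,\qquad
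\frac{\partial_2\Phi_{n+1}(1,1)}{n+1}=\mathbb E\frac{\langle\ell_1e^\ell\rangle}{\langle e^\ell\rangle}. \tag{10}$$

Let $\epsilon=1/(8\gamma)$. The event $|\xi_n|,|g(X)|\le n^\epsilon$ fails with probability smaller than any power of $1/n$.

On this event, consider the region $|\eta|>n^{-2\epsilon}$. There $nK$ is at least a constant times $n^{3/4}$, while $\sqrt n\,\xi_n\cdot\eta=O(n^{1/2+\epsilon})$. The normalizing integral is at least $n^{-O(1)}$. Hence the region has posterior mass at most $\exp(-\kappa n^{3/4})$ for some $\kappa>0$.

Everywhere $\ell,\ell_1=O(n^\epsilon)$, and outside that region $\ell,\ell_1=O(n^{-\epsilon})$. Since $\langle\ell\rangle=\langle\ell_1\rangle=0$, Taylor expansion shows that both

$$\ln\langle e^\ell\rangle-\tfrac12\langle\ell^2\rangle
\qquad\text{and}\qquad
\frac{\langle\ell_1e^\ell\rangle}{\langle e^\ell\rangle}-\langle\ell_1\ell\rangle$$

are $O(n^{-\epsilon}\langle\ell^2+\ell_1^2\rangle+n^{-2})$. Off the event both are $O(1+|g(X)|^2)$, so they contribute $O(n^{-2})$ to the expectations.

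Put $V=\mathbb E\langle|\tilde\eta|^2\rangle$. Averaging over $X$ gives

$$\mathbb E\langle\ell_1^2\rangle=\mathbb E\langle\ell_1\ell\rangle=V,\qquad \mathbb E\langle\ell^2\rangle=V+\mathbb E\langle\tilde K^2\rangle .$$

The same concentration gives $\mathbb E\langle\tilde K^2\rangle=O(n^{-2\epsilon}\mathbb E\langle K\rangle+n^{-2})=o(n^{\alpha-1})$. By (9) and the second identity in (10), $V\sim\beta c_0n^{\alpha-1}$. The first identity now gives

$$G(n)-H_0\sim(\beta-1-\beta/2)c_0n^{\alpha-1}=-\alpha c_0n^{\alpha-1}.$$

**(End of Proof)**

We next describe the mean sequences of the learner. Identify $\mathbf R^T$ with the polynomials in $y$ of degree less than $T$, indexing the coordinates from $0$. For a nonzero polynomial $\chi$ of degree at most $q$, let $\Pi_\chi$ be the orthogonal projection onto the orthogonal complement of

$$\chi,\ y\chi,\ \dots,\ y^{T-1-q}\chi .$$

It has rank $q$ and is continuous on the compact projective space of such polynomials. Put

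$$\tau(\chi)=\sum_{t=q^*}^{T-1}\Pi_\chi(t,t)\ge0 .$$

For $\chi_a=y^q-\sum_{j=1}^qa_jy^{q-j}$ we write $\Pi_a$ and $\tau(a)$. Let $A_a$ be multiplication by $y$ modulo $\chi_a$, in the basis $1,y,\dots,y^{q-1}$. Then $r_t=A_a^te_1$ is the coefficient vector of $y^t$ modulo $\chi_a$. Let $O_a$ be the matrix with rows $r_0^\top,\dots,r_{T-1}^\top$.

**Lemma 2:** Assume (4). Then $\tau(\chi)=0$ exactly when $\chi$ is a scalar multiple of $y^q$. Moreover, $\Pi_a=O_a(O_a^\top O_a)^{-1}O_a^\top$, and $\tau(a)\asymp|r_{q^*}|^2$ near $a=0$.

**Proof:** Clearly $\tau(y^q)=0$. If $\tau(\chi)=0$, then $y^{T-1}$ is the product of $\chi$ and a polynomial of degree at most $T-1-q$. This forces $\chi$ to be a scalar multiple of $y^q$.

The map $O_a^\top$ is reduction modulo $\chi_a$, so its kernel is that of $\Pi_a$. This gives the formula for $\Pi_a$. Since $O_0^\top O_0=I$, we have $\Pi_a(t,t)\asymp|r_t|^2$ near $a=0$. Finally, $r_t=A_a^{t-q^*}r_{q^*}$ for $t\ge q^*$. **(End of Proof)**

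The next lemma removes $C$, $D$ and $z_1$ from the problem. In $\operatorname{Tr}(B\Pi_a)$, the matrix $B$ is padded with zeros to size $T\times T$.

**Lemma 3:** Assume (4). There is an analytic function $R(a,B,s)$, defined near $(0,0,0)$, with the following properties.

1. $R(a,B,0)=\tau(a)+\operatorname{Tr}(B\Pi_a)$.
2. For diagonal $B$, it is invariant under $a_j\mapsto(-1)^ja_j$.
3. For every sufficiently small closed ball $U$ centered at $a=0$ there is $\epsilon_U>0$ such that the following holds. Suppose that $\|B\|<\epsilon_U$, $0<s<\epsilon_U$, and $R(\cdot,B,s)$ has a unique minimizer $\hat a$ on $U$. Then the optimal distribution for $\mathcal S(B,s)$ is smooth and is the unique optimum over the whole parameter space. In analytic coordinates $(a,v)$ near it,

$$H=H_0+\tfrac12s^4\{R(a,B,s)-R(\hat a,B,s)\}+|v|^2 .$$

**Proof:** *Coordinates.* Write $\mu_t=CA^{t-1}z_1$. If $\mu_1,\dots,\mu_q$ are linearly independent, then $z_1,\dots,A^{q-1}z_1$ is a basis. A change of basis gives the normal form

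$$A=A_a,\qquad z_1=s^2e_1,\qquad DD^\top=s^3Q .$$

The triple $\theta=(a,C,Q)$ is recovered analytically from the distribution through

$$(\mu_1,\dots,\mu_q)=s^2C,\qquad \mu_{q+1}=\sum_ja_j\mu_{q+1-j},\qquad \operatorname{Cov}(x_2)=I+s^3CQC^\top .$$

Thus the normal forms with $C$ of rank $q$ and $Q$ positive definite parametrize an analytic submanifold, which is open in the set of all model distributions.

Let $C_0=\binom{I_q}{0}$ and $\theta_0=(0,C_0,I)$. The state transformation $s^{-1}\operatorname{diag}(1,\rho,\dots,\rho^{q-1})$ changes $A_0$ into $\rho A_0$. For $\theta$ near $\theta_0$, it makes $C,D,z_1$ of size $O(s^{1/2})$. Fixing $\rho$ small, we see that a fixed neighborhood of $\theta_0$ is represented in $W$ for all small $s$.

*Local expansion.* Arrange the means as $p\times T$ matrices. The learner has mean $s^2CO_a^\top$ and covariance $\Sigma=I+s^3\Gamma(\theta)$. The polynomial map $\Gamma$ is linear in $Q$, and is injective in $Q$ when $C$ has rank $q$. The true system has mean $s^2Y_B$, where $Y_B=(C^*,0)$, and covariance $\Sigma^*=I+s^3\Gamma_B$. If $\nu\in\mathbf R^{pT}$ is the difference of the means, then

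$$2H=\nu^\top\Sigma^{-1}\nu+\operatorname{Tr}(\Sigma^{-1}\Sigma^*)-\ln\det(\Sigma^{-1}\Sigma^*)-pT. \tag{11}$$

Expansion in $s$ gives

$$2H=s^4\|Y_B-CO_a^\top\|^2+s^6\Psi(\theta,B,s),\qquad \Psi(\theta,B,0)=\tfrac12\|\Gamma(\theta)-\Gamma_B\|^2,$$

with $\Psi$ analytic near $(\theta_0,0,0)$.

The matrix $\Gamma(0,C_0,Q)$ involves only the first $q$ output channels. On those channels $\Gamma_0$ equals $\Gamma(0,C_0,I)$, because the first $q$ cells of a delay line form a delay line themselves. Hence the positive definite quadratic function $Q\mapsto\|\Gamma(0,C_0,Q)-\Gamma_0\|^2$ is minimized at $Q=I$.

We can therefore eliminate $Q$ from $\Psi$, obtaining $\bar\Psi$, and then eliminate $C$ from $\|Y_B-CO_a^\top\|^2+s^2\bar\Psi$. This defines an analytic function $R$ by

$$2H=s^4\{q^*-q-\operatorname{Tr}B+R(a,B,s)\}+s^4|v'|^2+s^6|v''|^2, \tag{12}$$

where $(a,v',v'')$ are coordinates on a fixed neighborhood of $\theta_0$. At $s=0$, the expression in braces is the least-squares residual $\operatorname{Tr}\{Y_B^\top Y_B(I-\Pi_a)\}$. Since $Y_B^\top Y_B$ is $I_{q^*}-B$ padded with zeros, property 1 follows.

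*Symmetry.* Let $J=\operatorname{diag}(1,-1,1,\dots)$, in whichever size is needed. For diagonal $B$, the map $x_t\mapsto(-1)^{t-1}Jx_t$ preserves the true distribution. It acts on normal forms by $a_j\mapsto(-1)^ja_j$, $C\mapsto JCJ$ and $Q\mapsto JQJ$, and it fixes $\theta_0$. It therefore preserves the local minimum of $H$ over $(C,Q)$. This proves property 2 for $s>0$, and analyticity extends it to all small $s$.

*Localization.* Take any sequence $(B,s)\to0$ with $s>0$, and unrestricted parameters with $H(\omega)\le\inf H+s^7$. We claim that their normal forms eventually exist and tend to $\theta_0$.

Comparison with $\theta_0$ gives $2H\le s^4(q^*-q+o(1))$. By (11), $\Sigma\to I$. If the learner's mean is $s^2Y$, it follows that $\|Y_0-Y\|^2\le q^*-q+o(1)$. Let $\chi$ be the characteristic polynomial of $A$. The Cayley–Hamilton theorem gives $Y=Y\Pi_\chi$, so

$$\|Y_0-Y\|^2=q^*-q+\tau(\chi)+\|Y_0\Pi_\chi-Y\|^2 .$$

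By Lemma 2 and compactness, $\chi\to y^q$ and $Y\to(C_0,0)$. Thus the normal form exists, and $(a,C)\to(0,C_0)$.

To control $Q$, put $\Delta=\Gamma(\theta)-\Gamma_B$. Since $\Sigma,\Sigma^*\to I$ and $\nu=O(s^2)$, Eq. (11) gives

$$s^{-6}\bigl(2H-\nu^\top(\Sigma^*)^{-1}\nu\bigr)=\bigl(\tfrac12+o(1)\bigr)\|\Delta\|^2+O(s\|\Delta\|).$$

Replacing $Q$ by $I$ leaves $\nu$ unchanged and cannot lower $H$ by more than $s^7$. Hence $\limsup\|\Delta\|\le\|\Gamma(\theta_0)-\Gamma_0\|$. By injectivity $Q$ is bounded, and each of its limit points minimizes $\|\Gamma(0,C_0,Q)-\Gamma_0\|$. Thus $Q\to I$, which proves the claim.

For small $(B,s)$, the unrestricted minimization is therefore confined to the neighborhood where (12) holds and $a\in U$. There the unique minimizer is $a=\hat a$, $v'=v''=0$, and a neighborhood of it is represented in $W$. Rescaling $v'$ and $v''$ gives property 3. **(End of Proof)**

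### 4.2 Proof of Theorem 1

We first show that $\operatorname{Tr}(B\Pi_a)$ can imitate any quadratic form in the initial coefficients of a Blaschke product. Linear equations among these coefficients will encode multiplication, and so produce all monomials in $u$. Finally we adjust $B$ to compensate for $s>0$. The use of Blaschke products in least-squares approximation is classical [16], and encoding polynomials by elementary operations is the usual device of universality theorems [11].

*Step 1: Quadratic forms.* Since $A_a^q=O(|a|)$ and $q^*\ge(N+1)q$, we have

$$\sum_{t=q^*}^\infty|r_t|^2=O(|a|^{2N+2})$$

near $a=0$. By Lemma 2, $\tau(a)=O(|a|^{2N+2})$. With the same error, the entries $\Pi_a(i,j)$ for $i,j<q^*$ equal those of the projection $\Pi_a^\infty$ in $\ell^2$ onto the orthogonal complement of all $y^k\chi_a$, $k\ge0$. Put

$$b(y)=\frac{\chi_a(y)}{y^q\chi_a(1/y)}=\sum_{i\ge0}b_iy^i .$$

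For small $a$, the denominator has no zero in the closed unit disc, and $|b|=1$ on the unit circle. Thus the $y^kb$ form an orthonormal basis of the closed span of the $y^k\chi_a$. With terms of negative index set to zero,

$$(I-\Pi_a^\infty)(i,j)=\sum_{k\ge0}b_{i-k}b_{j-k}.$$

Subtracting the entry at $(i-1,j-1)$ isolates $b_ib_j$. Since $3q<q^*$, every quadratic form $P$ in $b_0,\dots,b_{3q}$ has a symmetric matrix $B_P$, depending linearly on $P$, such that

$$\operatorname{Tr}(B_P\Pi_a)=\text{constant}+P+O(|a|^{2N+2}). \tag{13}$$

*Step 2: Multiplication.* Write $y^{-q}b(y)=1+\sum_kh_ky^k$, so that $h_k=0$ for $k<-q$. The functions

$$\sigma_j=h_{-j}=-a_j+O(|a|^2),\qquad 1\le j\le q,$$

are local coordinates. The identity $b(y)b(1/y)=1$ reads

$$h_k+h_{-k}=-\sum_lh_lh_{l-k}. \tag{14}$$

The sum converges uniformly for small complex $a$, so it may be expanded term by term. In particular, the linear part of $h_j$ is $-\sigma_j$ for $1\le j\le q$, and $h_k$ has no linear part for $k=0$ or $k>q$.

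If a monomial $\sigma_{l_1}\cdots\sigma_{l_r}$ occurs in the Taylor series of $h_k$, then

$$k=\pm l_1\pm\dots\pm l_r \tag{15}$$

for some choice of signs. This is clear for $r=1$ and for $k<0$. Otherwise (14) expresses the monomial as a product of monomials of lower degree from some $h_l$ and $h_{l-k}$, and induction on $r$ applies.

Let $\mathcal M$ be the set of monomials in $u_1,\dots,u_d$ of degrees $1$ to $N$, and put $q_0=(N+3)^{|\mathcal M|}$. Assign to the monomials $m\in\mathcal M$ distinct powers $j(m)\le q_0$ of $N+3$. Let $\Lambda$ be the set of these powers.

An integer relation among the elements of $\Lambda$ whose coefficients have absolute value at most $N+2$ is trivial, as one sees from the smallest power involved. Suppose that $i,j,l_1,\dots,l_r\in\Lambda$ and $r\le N$. Then (15) with $k=i+j$ forces $\sigma_i\sigma_j$ to divide the monomial. On the subspace where $\sigma_l=0$ for $l\notin\Lambda$, we obtain

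$$h_{i+j}+h_{-i-j}=\sigma_i\sigma_j\bigl(\kappa_{ij}+O(|\sigma|)\bigr)+O(|\sigma|^{N+1}). \tag{16}$$

By (14), $\kappa_{ij}=2$ for $i\ne j$, and $\kappa_{ii}=1$.

For $\deg m=1$, put $\psi_m=\sigma_{j(m)}$. For $\deg m\ge2$, choose a factorization $m=m'm''$ in $\mathcal M$ and put

$$\psi_m=h_k+h_{-k},\qquad k=j(m')+j(m'').$$

In the latter case $\psi_m=O(|\sigma|^2)$ on the whole space, by (14). Hence the following functions form local coordinates $(u,v)$:

$$u_i=\sigma_{j(u_i)},\qquad v=\Bigl((\sigma_l)_{l\notin\Lambda},\ (\sigma_{j(m)}-\psi_m)_{\deg m\ge2}\Bigr).$$

Each $\psi_m$ and each component of $v$ is a linear form in $b_0,\dots,b_{3q}$. On $v=0$, Eq. (16) and induction on the degree give

$$\psi_m=\kappa_m\,m(u)+O(|u|^{\deg m+1}),\qquad\kappa_m>0. \tag{17}$$

*Step 3: The prescribed Taylor polynomial.* For $c\in\mathbf R^{\mathcal M}$, consider the quadratic form

$$P_c=|v|^2+b_q\sum_{m\in\mathcal M}c_m\psi_m .$$

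Eliminate $v$ near $a=0$, $c=0$, obtaining $\bar P_c(u)$. Let $\mathcal J$ extract the Taylor terms of degrees $1$ to $N$ at $u=0$. We have $\bar P_0=0$, and the derivative of $\bar P_c$ in $c_m$ at $c=0$ is $b_q\psi_m$ restricted to $v=0$. Since $b_q=1$ at $a=0$, Eq. (17) shows that $c\mapsto\mathcal J\bar P_c$ has a triangular, invertible differential at $0$.

On the subspace where $c_m=0$ for $\deg m=1$, we have $P_c=O(|a|^2)$, so $\mathcal J\bar P_c$ has no linear term. By equality of dimensions, this subspace is mapped locally diffeomorphically onto the polynomials without linear term. The polynomial $\mathcal Jf$ is one of them. We can therefore fix $\kappa'>0$ and a small $c^0$ in this subspace such that

$$\mathcal J\bar P_{c^0}=\kappa'\mathcal Jf$$

and the full differential is still invertible at $c^0$. The minimizing $v$ vanishes at $u=0$. The hypothesis on $f$ now shows that $P_{c^0}$ is at least a positive multiple of $|a|^N$ near $0$.

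*Step 4: Correction for $s>0$.* Write $B_c=B_{P_c}$. By (13), we can choose a ball $U$ as in Lemma 3 on which $\operatorname{Tr}(B_{c^0}\Pi_a)$ is minimized only at $0$. Then fix $\epsilon>0$ with $\|\epsilon B_{c^0}\|<\epsilon_U$. Since $\tau\ge0=\tau(0)$, the function $R(a,\epsilon B_{c^0},0)$ is also minimized on $U$ only at $0$. Furthermore,

$$R(a,\epsilon B_c,0)=\text{constant}+\epsilon P_c+O(|a|^{2N+2}),$$

where the constant and the remainder are affine in $c$.

Eliminate $v$ from $R(a,\epsilon B_c,s)$ near $(a,c,s)=(0,c^0,0)$, obtaining $\bar R(u,c,s)$. At $(c^0,0)$, the remainder moves the minimizing $v$ by only $O(|u|^{2N+1})$. By (F3), the value and the $c$-derivative of $\mathcal J\bar R$ at this point are therefore those of $\epsilon\mathcal J\bar P_c$. The implicit function theorem gives an analytic curve $c(s)$ with $c(0)=c^0$ and

$$\bar R(u,c(s),s)=\bar R(0,c(s),s)+\epsilon\kappa'f(u)+O(|u|^{N+1}),$$

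uniformly for small $s$.

Thus there is a fixed open neighborhood $U'\subset U$ of $0$ on which $R(\cdot,\epsilon B_{c(s)},s)$ has exactly one minimizer for all small $s$. On $U\setminus U'$ this function exceeds its value at $0$, by uniform convergence as $s\to0$. Lemma 3 with $B=\epsilon B_{c(s)}$ gives (6). **(End of Proof)**

### 4.3 Proof of Theorem 2

Here $\tau$ already has the required singularity, so it is enough to preserve it for $s>0$. Put $a_j=0$ for $j>q$. Then

$$y^{q+1}\equiv\sum_{j=1}^q(a_{j+1}+a_1a_j)\,y^{q-j}\pmod{\chi_a}.$$

Use the coordinates $u=a_1$ and $v_j=a_{j+1}+a_1a_j$ for $1\le j<q$. There is no $v$ when $q=1$. Since $a_j=(-1)^{j-1}u^j+O(|v|)$ for $j\le q$, Lemma 2 gives

$$\tau(a)\asymp|v|^2+(ua_q)^2\asymp|v|^2+u^{2q+2}. \tag{18}$$

Let $B_c=\operatorname{diag}(c_q,\dots,c_1,0)$, so that $c_j$ has index $q-j$. By (18), we can eliminate $v$ from $R(a,B_c,s)$ near the origin, obtaining $\bar R(u,c,s)$. The symmetry in Lemma 3 sends $u$ to $-u$ and $v_j$ to $(-1)^{j+1}v_j$. Hence $\bar R$ is even in $u$:

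$$\bar R(u,c,s)=\sum_{k\ge0}\rho_k(c,s)u^{2k}.$$

At $(c,s)=(0,0)$, Eq. (18) shows that $\rho_1=\dots=\rho_q=0$, that $\rho_{q+1}>0$, and that the minimizing $v$ is $O(|u|^{q+1})$. Along this minimizing curve, $|a_j|\asymp|u|^j$ for $j\le q$.

The vectors $y^k\chi_a$, $0\le k\le T-1-q$, span the range of $I-\Pi_a$ and are orthonormal at $a=0$. For $1\le j\le q$, their inner products with $y^{q-j}$ are $-a_{j+k}$. Along the minimizing curve, (F3) therefore gives

$$1-\partial_{c_j}\bar R(u,0,0)=1-\Pi_a(q-j,q-j)\asymp\sum_{k=0}^{T-1-q}a_{j+k}^2\asymp u^{2j}.$$

The matrix $(\partial\rho_k/\partial c_j)_{1\le k,j\le q}$ is thus triangular and invertible at the origin. The implicit function theorem gives $c(s)\to0$ for which $\rho_1=\dots=\rho_q=0$. Consequently,

$$R(a,B_{c(s)},s)=\rho_0(c(s),s)+u^{2q+2}g(u,s)+|\tilde v|^2,$$

with $g$ analytic and $g(0,0)>0$. For small $s$, this function has a unique minimizer on a fixed small ball. Apply Lemma 3 and absorb the positive factors into the coordinates to obtain (7).

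The order is $\gamma=2q+2$, so Lemma 1 gives $\alpha=q/(2q+1)$. **(End of Proof)**

### 4.4 Proof of Corollary 1

By Lemma 1, it suffices to show that the order of a smooth optimum is $2$, $4$ or a rational number at least $6$, and that all these orders above $2$ occur.

The order is rational by (F1). If the Hessian of $H$ on the model manifold is positive definite, the order is $2$. Otherwise (F3) gives $H-H_0=f(u)+|v|^2$, where $f\ge0$ has no quadratic term and hence no cubic term. If its quartic term is positive definite, the order is $4$. If not, $f=O(|u|^5)$ along some line. Nonnegativity improves this to $O(|u|^6)$, so the order is at least $6$.

Theorem 2 with $q=1$ realizes the order $4$. Let $\gamma\ge6$ be rational, and write $\gamma/2=k+j/d$ with integers $k\ge3$, $d\ge2$ and $0\le j<d$. In the variables $u=(u_0,\dots,u_{d-1})$, with the abbreviation $u_d=u_0^2$, define

$$f(u)=(u_0^{k-1}u_j)^2+\sum_{0\le i<l<d}(u_iu_{l+1}-u_{i+1}u_l)^2 .$$

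On the curve $u_i=t^{d+i}$, the sum vanishes and $f\sim|u|^\gamma$.

It remains to bound $f$ below by a positive multiple of $|u|^\gamma$. Suppose instead that $f=o(|u|^\gamma)$ along a sequence of nonzero points tending to $0$. Pass to a subsequence on which $u/|u|\to w$, and put $w_d=0$. The terms with $i=l-1$ give $w_l^2=w_{l-1}w_{l+1}$ for $1\le l<d$. Descending from $l=d-1$, we find $w_1=\dots=w_{d-1}=0$. Hence $|u|\sim|u_0|$ and $t=u_1/u_0\to0$.

Since $\gamma\ge6$, the terms with $i=0$ give $u_{l+1}=tu_l+o(u_0^2)$. Thus

$$u_l=t^lu_0+o(u_0^2),\qquad 0\le l\le d .$$

The case $l=d$ gives $t^d\sim u_0$. The case $l=j$ then gives $|u_j|\sim|u_0|^{1+j/d}$. The first term of $f$ is therefore asymptotic to $|u|^\gamma$, a contradiction.

Apply Theorem 1 to $f$ with an integer $N\ge\gamma$. The remainder in (6) is $o(f)$, so the resulting smooth optimum has order $\gamma$. **(End of Proof)**

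## 5. Discussions

First, we relate the examples to the extension proposed in [5]. If $q^*\le q$ and the true distribution is represented in $W$, then (1) holds and only its coefficients have to be found. Theorem 2 shows that the form can fail already at $q^*=q+1$, for every $q$. The upper-bound method of [5] still applies to $H-H_0$, because Jensen's inequality gives

$$F(n)-nH_0\le-\ln\int_We^{-n(H-H_0)}\varphi\,d\omega .$$

However, the right side grows like a positive multiple of $\ln n$, while in Theorem 2 the left side is asymptotic to $-c_0n^{q/(2q+1)}$. No sharper calculation of the poles can close this gap.

Second, we compare the exponents with earlier work. The example in [6] has a quartic minimum and corresponds to $\alpha=1/3$. The nonunique optima in [7] correspond to $1/2$. Corollary 1 determines what lies between these values for smooth optima of LDS. The exponent $1/3$ is isolated, and the next one, $2/5$, already appears when two states are fitted to three.

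Third, the sign of the excess error depends on the learning method. In Theorem 2, ML and MAP approach $H_0$ from above at the rate $n^{-(q+1)/(2q+1)}$. The Bayes error approaches it from below, as in [6], by a margin that is asymptotically $q$ times as large. For large $n$, the Bayes predictive distribution is thus better on average than every single LDS with $q$ states.

Last, we state the limits of the results. The matrix $B$ is tuned, so we make no claim about typical true systems. The constructions need an unknown initial state and $p\ge q^*$. They do not cover scalar outputs or the constraint $z_1=0$, which is also studied in [5]. The gaps in (8) are proved only for smooth optima, and the dimension $q_0$ in Theorem 1 has not been optimized.

## 6. Conclusions

For underfitted LDS with an unknown initial state and sufficiently many states and outputs, every strict analytic minimum occurs to any prescribed order, up to scaling and added squares. One missing state can already replace the logarithmic term of the free energy by a power of the sample size. At smooth optima, the possible exponents are exactly $1/3$ and the rational numbers in $[2/5,1/2)$. Logarithmic formulas for the free energy therefore cannot extend to all pairs of true and fitted dimensions. It remains open whether universality holds for scalar outputs, and whether nonsmooth optima in the interior of $W$ produce further exponents.
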